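# Local estimation of the Pickands dependence function when outliers enter the maxima: the exact minimax risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a conditional Pickands dependence function from $n$ componentwise maxima when outliers occur among the measurements being maximized. Each observation is the maximum of a clean pair and an independent Poisson collection of outliers, of arbitrary law and mean number at most $\lambda$. The dependence function, the log-margins and the outlier intensity satisfy Hölder conditions of order $\eta$ in a $p$-dimensional covariate. Put $L=\log(n\lambda^{2+p/\eta})$ and $\kappa=\min(\lambda/L,1)$. As $L\to\infty$, the minimax risk in the uniform norm, at a given covariate value, is asymptotic to $\min\{\kappa/2,1/4\}$ for unknown margins and to $\min\{\kappa/(4-2\kappa),1/4\}$ for known margins. Both values are attained by explicit estimators. Uniformly consistent estimation is possible exactly when $\lambda=o(\log n)$, so almost every block may contain outliers. We also treat unknown $\lambda$, large outliers, finite blocks and higher dimensions.

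*MSC subject classifications.* Primary 62G32, 62G35; secondary 62C20.

*Key words and phrases.* Block maxima, conditional Pickands dependence function, minimax risk, robustness.

## 1. Introduction

The dependence between componentwise maxima is usually described by an extreme value copula. Let $Y^\circ$ be a pair of maxima, recorded with a covariate $X\in\mathbb R^p$. Denote its continuous conditional margins by $F_j(\cdot|x)$, and put $s_j=-\log F_j$. The conditional copula is of extreme value type when

$$
\mathbb P(Y^\circ\le y|X=x)=\exp\{-\ell_x(s_1(y_1|x),s_2(y_2|x))\},\qquad 
\ell_x(s_1,s_2)=(s_1+s_2)A\Big(\frac{s_2}{s_1+s_2}\Big|x\Big). \tag{1.1}
$$

Here $A(\cdot|x)$ is convex and $\max(t,1-t)\le A(t|x)\le1$ [Pickands (1981)].

Escobar-Bach, Goegebeur and Guillou (2018) proposed a robust estimator of $A(t|x)$. They fit an exponential law locally to $Z_t=\min\{s_1/(1-t),s_2/t\}$, using the density power divergence of Basu et al. (1998). Their limit theorems concern clean samples, and they assess robustness by simulation. In their application, to monthly maxima of daily pollution levels, they find signs of contamination. This raises the question of how accurately $A$ can be recovered from contaminated maxima.

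If a fraction $\varepsilon$ of the maxima may be replaced arbitrarily, as in Huber (1964), an error of order $\varepsilon$ is unavoidable; see the modulus bound of Chen, Gao and Ren (2018). At $\varepsilon=1/2$, even independence and complete dependence can be confused. A spurious daily reading, however, acts in a particular way: it either becomes the monthly maximum or leaves no trace. We therefore suppose that one observes

$$
Y=Y^\circ\vee W, \tag{1.2}
$$

where $\vee$ is the componentwise maximum and $W$ is the maximum of the outliers in the block. If their number is Poisson with mean $\lambda$, a fraction $\varepsilon=1-e^{-\lambda}$ of the blocks contains outliers.

We determine the minimax risk in this model, including its constant, under Hölder conditions in the covariate. For fixed $\lambda>0$ it is asymptotic to

$$
\frac{\lambda}{4\log n}\quad\text{with known margins},\qquad \frac{\lambda}{2\log n}\quad\text{with unknown margins}.
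$$

In particular, $A$ can be estimated consistently for every $\varepsilon<1$. The theorems also cover vanishing and diverging $\lambda$. In the minimax sense, the data become useless at $\lambda=\frac12\log n$ with unknown margins, and at $\lambda=\frac23\log n$ with known margins. The logarithmic rate is caused by outliers that hide among the smallest maxima. When $\lambda$ is fixed and the outliers exceed a fixed quantile of the clean margins, we recover the uncontaminated rate for $t$ away from 0 and 1.

For clean data, rank-based estimation is developed in Genest and Segers (2009), and finite blocks are treated in Bücher and Segers (2014). Our estimators use the joint *lower* tail of the maxima, that is, the large values of $Z_t$. Wadsworth and Tawn (2013) used the tail of this variable to model asymptotic independence. The idea of reducing contamination bias by working in a far tail, or at a high frequency, is also known. It appears for Gaussian location problems in Cai and Jin (2010), Carpentier et al. (2021), Ma et al. (2024) and Kotekal and Gao (2025), and for linear regression in Diakonikolas et al. (2026). Here the outliers also distort two unknown margins, and we obtain exact constants and thresholds. We know of no earlier minimax result for (1.1)–(1.2).

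Section 2 specifies the model and treats known margins. Section 3 treats unknown margins, unknown $\lambda$ and large outliers. Section 4 transfers the main result to Huber contamination of the measurements in finite blocks, and Section 5 considers higher dimensions. The proofs are collected in the Appendix.

## 2. Case of known margins

### 2.1. Model and assumptions

We observe $n\ge3$ independent copies of $(X,Y)$ satisfying (1.1) and (1.2). Given $X=x$, the vector $W\in[-\infty,\infty)^2$ is independent of $Y^\circ$ and has distribution function $G(\cdot|x)$. Errors that lower a maximum are outside the model.

Fix $x_0\in[0,1]^p$, $\eta\in(0,1]$, $b\in(0,1]$ and $M\ge1$. Let $\|\cdot\|$ be the maximum norm, and put
$$\gamma:=\eta/(2\eta+p).$$
The case $p=0$, without covariate, is included. The following conditions hold for all $x,z\in[0,1]^p$.

**Assumption $(\mathcal D)$.** $X$ takes values in $[0,1]^p$ and has a density bounded below by $b$.

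**Assumption $(\mathcal A)$.** $|A(t|x)-A(t|z)|\le M\|x-z\|^\eta$ for all $t$.

**Assumption $(\mathcal F)$.** $|s_j(y|x)-s_j(y|z)|\le M\|x-z\|^\eta\{1+s_j(y|z)\}$ whenever $s_j(y|z)<\infty$.

Assumption $(\mathcal F)$ is stronger than a Hölder condition on $F_j$; see Remark 3.1. It allows all continuous margins that do not depend on $x$. For suitable $M$, it also allows their powers $F_j(y)^{c_j(x)}$ with $\log c_j$ Hölder, which include Gumbel location and Fréchet scale models.

We use two conditions on the outliers. The second implies the first.

**Assumption $(\mathcal W)$.** $\mathbb P\{W=(-\infty,-\infty)|X=x\}\ge e^{-\lambda}$.

**Assumption $(\mathcal P)$.** $G(y|x)=\exp[-\nu_x\{w:w\not\le y\}]$ for a measure $\nu_x$ on $[-\infty,\infty)^2$ of mass at most $\lambda$. Moreover, $|\log G(y|x)-\log G(y|z)|\le M\|x-z\|^\eta$ for all $y$.

Under $(\mathcal P)$, $W$ is the maximum of a Poisson process with intensity $\nu_x$. An outlier may affect one coordinate or both, and its law may have atoms.

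Let $\mathcal W(\lambda)$ and $\mathcal P(\lambda)$ be the classes of models satisfying $(\mathcal D)$, $(\mathcal A)$, $(\mathcal F)$ and the corresponding condition on the outliers. Known margins can be standardized by $y\mapsto\log F_j(y|x)$, which commutes with maxima. We therefore let $\mathcal P_0(\lambda)$ be the subclass of $\mathcal P(\lambda)$ with $F_j(y|x)=e^y$ for $y\le0$.

Write $A_0=A(\cdot|x_0)$. The minimax risk over a class $\mathcal C$ is

$$
R_n(\mathcal C):=\inf_{\widehat A}\sup_{\mathcal C}\mathbb E\|\widehat A-A_0\|_\infty .
$$

The level $\lambda$ may depend on $n$. We set

$$
L_n:=\log(n\lambda^{1/\gamma}),\qquad \kappa_n:=\min(\lambda/L_n,1),\qquad T_n:=L_n-\sqrt{L_n}.
$$

The condition $L_n\to\infty$ says that $\lambda$ is of larger order than the uncontaminated rate $n^{-\gamma}$. Unless stated otherwise, constants $C$ depend only on $(p,\eta,b,M)$.

### 2.2. Construction of the estimator

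For a *depth* $T\in[1,\log n]$, put

$$
\sigma_T:=(e^T/n)^\gamma,\qquad B_T:=\{x:\|x-x_0\|^\eta\le\sigma_T\}.
$$

Let $\widehat P$ be the empirical distribution function of the $Y_i$ with $X_i\in B_T$, with $\widehat P=0$ if there are none. Put $\widehat V=-\log\widehat P$. Write $\ell=\ell_{x_0}$ and $s(y)=(s_1(y_1|x_0),s_2(y_2|x_0))$. The function $\widehat V$ estimates

$$
V(y):=\ell(s(y))+\Lambda(y),\qquad \Lambda(y):=-\log\mathbb E[G(y|X)\mid X\in B_T]. \tag{2.1}
$$

Subscripts on $V$, $\widehat V$ and $\Lambda$ denote margins. For example, $V_1(y_1)=V(y_1,\infty)=s_1+\Lambda_1$. Assumption $(\mathcal W)$ gives

$$
0\le\Lambda_j(y_j)\le\Lambda(y)\le\lambda . \tag{2.2}
$$

Under $(\mathcal P)$, $\Lambda(y)$ is within $M\sigma_T$ of $\nu_{x_0}\{w\not\le y\}$. Hence, with $\delta'=3M\sigma_T$,

$$
\Lambda(y)\le\Lambda_1(y_1)+\Lambda_2(y_2)+\delta'. \tag{2.3}
$$

The first term of (2.1) grows as $y$ moves into the lower tail, while the second stays bounded. The next lemma shows how deep the sample allows us to go. Define

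$$
D_T:=\sup_{y\in(-\infty,\infty]^2}\big|\widehat V(y)\wedge(T+2)-V(y)\wedge(T+2)\big|.
$$

**Lemma 2.1.** *For every $\lambda\ge0$, every model in $\mathcal W(\lambda)$, $T\in[1,\log n]$ and $\xi>0$,*
$$
\mathbb P\{D_T\wedge1>C\sigma_T(T+\xi)\}\le2e^{-\xi}.
$$
*In particular, $\mathbb E(D_T\wedge1)\le CT\sigma_T$.*

Fix $t\in(0,1)$ and put $v=(v_1,v_2)=(1-t,t)$. Let $\Pi_t$ be the projection onto $[\max(t,1-t),1]$. All our estimators equal 1 at $t=0$ and $t=1$.

With known margins, $\Lambda_1$ and $\Lambda_2$ can be estimated. By (2.2), subtracting the larger one from $V$ leaves an upper bound for $\ell$. This suggests

$$
U(t):=1\wedge\inf\Big\{\frac{\widehat V(-zv)-\max_j\{\widehat V_j(-zv_j)-zv_j\}}{z}:\ z\ge \frac T8,\ \widehat V(-zv)\le T\Big\},
\qquad w:=\frac{\lambda}{2T-\lambda}. \tag{2.4}
$$

Up to sampling error, $A_0(t)$ lies between $(1-w)U(t)$ and $U(t)$. We take the midpoint

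$$
\widehat A(t):=\tfrac12\big[\Pi_t\{U(t)\}+\Pi_t\{(1-w)U(t)\}\big], \tag{2.5}
$$

with $T=T_n$. If $\kappa_n\ge3/4$, we use instead the midpoint of $[\max(t,1-t),1]$, whose error is at most $1/4$.

### 2.3. Asymptotic minimax risk

**Theorem 2.1.** *As $L_n\to\infty$,*
$$
R_n(\mathcal P_0(\lambda))=\frac{1+o(1)}2\,\min\Big\{\frac{\kappa_n}{2-\kappa_n},\frac12\Big\},
$$
*and the estimator (2.4)–(2.5) attains this risk.*

The density power divergence does not remove the bias in this model. Suppose that $W=(0,0)$ with probability $\varepsilon$ and is absent otherwise. Then $Z_t=0$ with probability $\varepsilon$. The criterion of Escobar-Bach, Goegebeur and Guillou (2018), with $\alpha>0$, is
$$a^\alpha\{(1+\alpha)^{-1}-(1+\alpha^{-1})e^{-\alpha aZ_t}\}.$$
At $a=A_0(t)$, its derivative has conditional mean $\varepsilon\alpha a^{\alpha-1}\{(1+\alpha)^{-1}-1-\alpha^{-1}\}\neq0$. The criterion discounts the large values of $Z_t$, which here are the most reliable ones.

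## 3. Case of unknown margins

### 3.1. Construction of the estimator and minimax risk

The functions $\Lambda_j$ can no longer be estimated. The key fact is an inequality that involves only $V$ and $\lambda$:

$$
A_0(t)\,\min\Big\{\frac{V_1(y_1)}{1-t},\frac{V_2(y_2)}{t},V_1(y_1)+V_2(y_2)-\lambda\Big\}\le V(y).
$$

Let $\widehat\zeta_t(y)$ be this minimum with $\widehat V$ in place of $V$. We use (2.5) with

$$
U(t):=1\wedge\inf\Big\{\frac{\widehat V(y)}{\widehat\zeta_t(y)}:\ \widehat\zeta_t(y)\ge \frac T8,\ \widehat V(y)\le T\Big\},\qquad w:=\frac\lambda T. \tag{3.1}
$$

This estimator depends on the local sample only through its ranks.

**Theorem 3.1.** *As $L_n\to\infty$,*
$$
R_n(\mathcal P(\lambda))=\frac{1+o(1)}2\,\min\Big\{\kappa_n,\frac12\Big\},
$$
*and the estimator given by (3.1) and (2.5) attains this risk.*

When $\kappa_n\to0$, not knowing the margins thus doubles the risk. When $\lambda=c\log n$, the risk tends to $\min(c/2,1/4)$. For $c\ge1/2$, no estimator improves asymptotically on one that ignores the data.

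### 3.2. Unknown level of contamination

The next estimator does not use $\lambda$ and needs only $(\mathcal W)$. The outliers may therefore depend on the covariate in an arbitrary way. Put

$$
\widehat z_T(t):=\max\Big\{\min_j\frac{\widehat V_j(y_j)}{v_j}:\widehat V(y)\le T\Big\},\qquad \widehat A_T(t):=\Pi_t\{T/\widehat z_T(t)\}, \tag{3.2}
$$

with $\max\emptyset=0$ and $T/0=\infty$.

We combine the depths by a variant of the method of Lepskii (1990). Start from $\widehat A_1(t)$. For $T=2,\dots,\lfloor\log n\rfloor$ in turn, project the current value onto the interval $\widehat A_T(t)\pm T^2\sigma_T$. Call the final value $\widetilde A(t)$.

**Theorem 3.2.** (i) *For all $\lambda\ge0$,*
$$
\sup_{\mathcal W(\lambda)}\mathbb E\|\widetilde A-A_0\|_\infty\le\min_{T=1,\dots,\lfloor\log n\rfloor}\Big\{\frac\lambda T+CT^2\sigma_T\Big\}.
$$
*The left-hand side is $O(n^{-\gamma})$ for $\lambda=0$, and at most $(1+o(1))\kappa_n$ as $L_n\to\infty$.*

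(ii) *Let $L_n\to\infty$ and $\kappa_n\to0$. Any estimator with maximal risk $o(\kappa_n)$ over $\mathcal P(0)$ has maximal risk at least $(1-o(1))\kappa_n$ over $\mathcal P(\lambda)$.*

In the setting of (ii), $n^{-\gamma}=o(\kappa_n)$. Keeping the optimal rate on clean data therefore costs exactly one more factor of two.

**Corollary 3.1.** *For each of the classes $\mathcal P_0(\lambda)$, $\mathcal P(\lambda)$ and $\mathcal W(\lambda)$, uniformly in $n\ge3$ and $\lambda\ge0$,*
$$
R_n\asymp n^{-\gamma}+\min\Big\{1,\frac{\lambda}{\log(e+n\lambda^{1/\gamma})}\Big\},
$$
*and $\widetilde A$ attains this rate. In particular, $R_n\to0$ if and only if $\lambda=o(\log n)$.*

**Remark 3.1.** Suppose that $(\mathcal F)$ is weakened to $|F_j(y|x)-F_j(y|z)|\le M\|x-z\|^\eta$. A window of radius $n^{-1/(2\eta+p)}$ then gives $\|\widehat P-e^{-V}\|_\infty=O_{\mathbb P}(n^{-\gamma})$, and so $D_T=O_{\mathbb P}(e^Tn^{-\gamma})$. By Lemma A.1(a) below, (3.2) with $T=(\gamma/2)\log n$ has error at most $2\lambda/(\gamma\log n)+O_{\mathbb P}(n^{-\gamma/2})$. For fixed $\lambda>0$, the order of the error is unchanged.

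### 3.3. Large outliers

Faster rates are possible if few outliers fall far into the lower tail of the clean margins.

**Assumption $(\mathcal G)$.** For a given function $\psi$, we have $\mathbb P(-\infty<W_j\le y|X=x)\le\psi(u)$ whenever $F_j(y|x)\le e^{-u}$, $j=1,2$.

When $\psi(u)$ is small, $\Lambda$ is nearly constant in the lower tail, and taking increments removes it. Fix $\tau\in(0,1/2]$ and $u>0$, and put

$$
T:=\frac{u+\lambda+3}{\tau}+\lambda+2,\qquad \mathcal Y:=\{y:\widehat V(y)\le T,\ \min_j\widehat V_j(y_j)\ge u+\lambda+2\}.
$$

Define

$$
A^\sharp(t):=\Pi_t\Big[\sup_{y,y'\in\mathcal Y}\frac{\widehat V(y')-\widehat V(y)}{1\vee\max_j\{\widehat V_j(y_j')-\widehat V_j(y_j)\}/v_j}\Big].
$$

**Theorem 3.3.** *If $T\le\log n$, every model in $\mathcal W(\lambda)$ satisfying $(\mathcal G)$ obeys*
$$
\mathbb E\sup_{\tau\le t\le1-\tau}|A^\sharp(t)-A_0(t)|\le\frac C\tau\{T\sigma_T+e^\lambda\psi(u)\}.
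$$

Fix $\lambda$ and $\tau$. If $\psi(u)=0$ for some fixed $u$, the bound is $O(n^{-\gamma})$. This is the uncontaminated rate, attained with unknown margins and any fraction $\varepsilon<1$ of contaminated blocks. If $\psi(u)=O(e^{-\beta u})$, the choice $u=\gamma\tau\log n/(\gamma+\beta\tau)$ gives the rate $n^{-\gamma\beta\tau/(\gamma+\beta\tau)}\log n$. We do not claim that this intermediate rate is optimal.

## 4. Blocks of finite size

We now drop both exact max-stability and the Poisson assumption, taking $p=0$. Each $Y_i$ is the maximum of $m$ independent measurements from Huber's model $(1-\pi)K+\pi Q$, and only these maxima are observed. The law $Q$ is arbitrary. The law $K$ has unknown continuous margins, and its copula $C_K$ satisfies

$$
|1-C_K(1-u_1,1-u_2)-\ell(u_1,u_2)|\le M(u_1+u_2)^{1+\rho}. \tag{4.1}
$$

Here $\rho\in(0,1]$ is fixed, and $\ell$ corresponds to the Pickands function $A_0$ to be estimated. Call this class $\mathcal B(m,\pi)$, and put $\lambda=m\pi$.

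**Theorem 4.1.** (i) *If $L_n=\log(n\lambda^2)\to\infty$ and $(L_n/m)^\rho=o(\kappa_n)$, then*
$$
R_n(\mathcal B(m,\pi))=\frac{1+o(1)}2\,\min\Big\{\kappa_n,\frac12\Big\}.
$$

(ii) *Let $m\to\infty$ and $\pi\to0$ as $n\to\infty$. Then $R_n(\mathcal B(m,\pi))\to0$ if and only if $m\pi=o(\log n)$.*

## 5. Higher dimensions

Define $\mathcal W_d(\lambda)$ as $\mathcal W(\lambda)$, but with $d$ responses. The function $A_0$ is now the restriction of the stable tail dependence function $\ell$ to the unit simplex. One outlier can distort all $d$ margins, and the argument used for (3.2) gives only the bound $(d-1)\kappa_n$. A minimum distance estimator, in the spirit of Donoho and Liu (1988), has a much smaller bound.

Fix a countable uniformly dense set of Pickands functions and continuous margins, and denote its elements by $(\ell',s')$. With $T=T_n$, take the Pickands function of the first element that comes within $\lambda$ of the infimum of

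$$
\sup_y\big|\widehat V(y)\wedge T-\ell'(s'(y))\wedge T\big|. \tag{5.1}
$$

**Theorem 5.1.** *There is an absolute constant $C_0$ such that, for every fixed $d\ge2$, as $L_n\to\infty$,*
$$
\frac{1-o(1)}2\min\Big\{\kappa_n,\frac12\Big\}\le R_n(\mathcal W_d(\lambda))\le\{C_0\log d+o(1)\}\kappa_n .
$$

We do not know whether the factor $\log d$ is necessary.

## Appendix: Proofs of the results

The function $\ell$ is homogeneous, nondecreasing and subadditive, and $\max_js_j\le\ell(s)\le\sum_js_j$. Consequently,

$$
\ell(s')\le\ell(s)+\sum_j(s'_j-s_j)_+ . \tag{A.1}
$$

When $t$ is fixed we write $A=A_0(t)$, so that $\ell(zv)=zA$.

### A.1. Proof of Lemma 2.1

Write $\sigma=\sigma_T$. We may assume that $C\sigma(T+\xi)<1$, with $C$ large. Let $P(y)=\mathbb P(Y\le y|X\in B_T)$.

*Bias.* By $(\mathcal A)$, $(\mathcal F)$ and (A.1), for $x\in B_T$,
$$
|\ell_x(s(y|x))-\ell(s(y))|\le4M\sigma\{1+\ell(s(y))\},
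$$
unless both terms on the left are infinite. Averaging over $B_T$ gives $|-\log P-V|\le4M\sigma(1+V)$, with the same exception. Since $4M\sigma\le1$, the truncations of $-\log P$ and $V$ at $T+2$ differ by at most $4M\sigma(T+3)$.

*Sampling error.* The number $N$ of covariates in $B_T$ is binomial, with mean at least $bn\sigma^{p/\eta}=be^T\sigma^{-2}$. It falls below half this value with probability at most $\exp(-b\sigma^{-2}/8)\le e^{-\xi}$. Given which covariates lie in $B_T$, the corresponding responses are independent with distribution function $P$.

We use Theorem 5 of Li, Long and Srinivasan (2001). Consider a class of sets of VC dimension $k$, and let $a,q\in(0,1/2)$. If
$$N\ge c\,a^{-2}q^{-1}\{k\log(1/q)+\xi\},$$
where $c$ is absolute, then $|\widehat P-P|\le a(\widehat P+P+q)$ throughout the class with probability at least $1-e^{-\xi}$.

Lower quadrants have VC dimension two. We may therefore take $q=e^{-T-2}$ and $a=C'\sigma\sqrt{T+\xi}\le1/6$. The numbers $\widehat P\vee q$ and $P\vee q$ then differ by at most $3a$ times the larger of them. Their logarithms thus differ by at most $6a$.

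Adding the bias proves the tail bound, and integration in $\xi$ gives the expectation bound. The same proof works for $d$ responses, with $C$ depending on $d$. ∎

### A.2. A deterministic lemma

**Lemma A.1.** *Let $V=\ell(s)+\Lambda$, where $\Lambda$ satisfies (2.2), $s_j(\infty)=0$, and each $s_j$ takes every value in $(0,T]$. Suppose that*
$$
|\widehat V(y)-V(y)|\le\delta\quad\text{whenever }\min\{\widehat V(y),V(y)\}\le T. \tag{A.2}
$$

(a) *The estimator (3.2) satisfies $\|\widehat A_T-A_0\|_\infty\le(\lambda+3\delta)/T$.*

(b) *Suppose also that (2.3) holds and that $\lambda+3\delta+\delta'\le7T/8$. Define $\widehat A$ by (3.1) and (2.5), or by (2.4) and (2.5) if the margins are standard. Then*
$$
\|\widehat A-A_0\|_\infty\le\tfrac12\min(w,\tfrac12)+(24\delta+\delta')/T .
$$

Note that $D_T\le1$ implies (A.2) with $\delta=D_T$.

*Proof.* Since $V_j\le V$ and $\widehat V_j\le\widehat V$, whenever (A.2) applies at $y$ it also applies to both margins.

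We first construct a reference point. If $T>\lambda+3\delta$, define $z^*$ by $z^*A=T-\lambda-3\delta$. Choose $y^*$ with $s_j(y_j^*)=z^*v_j+\delta$, which lies in $(0,T]$. Put $r=\lambda-\Lambda(y^*)\in[0,\lambda]$. By (A.1), $V(y^*)\le T-r-\delta$. Hence

$$
\widehat V(y^*)\le T-r,\qquad \widehat V_j(y^*_j)\ge z^*v_j+\Lambda_j(y_j^*). \tag{A.3}
$$

*Part* (a). By (A.3), $\widehat z_TA\ge T-\lambda-3\delta$. This is trivial if the right-hand side is not positive.

Conversely, suppose that $\widehat V(y)\le T$ and $zv_j\le\widehat V_j(y_j)$ for both $j$. Then $zv_j\le s_j+\Lambda_j+\delta$, and (A.1) gives
$$
zA\le V-\Lambda+\Lambda_1+\Lambda_2+2\delta\le T+\lambda+3\delta .
$$
Thus $|\widehat z_TA-T|\le\lambda+3\delta$. If $\widehat z_T\ge T$, divide by $\widehat z_T$ to conclude. Otherwise $\widehat A_T(t)=1$, while $A\ge\widehat z_TA/T\ge1-(\lambda+3\delta)/T$.

*Part* (b). We have $0\le U\le1$, and $\Pi_t$ is monotone, 1-Lipschitz and fixes $A$. It therefore suffices to prove

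$$
(1-w)U-(4\delta+\delta')/T\le A\le U+24\delta/T. \tag{A.4}
$$

Consider first (3.1). Take an admissible $y$, and put $z=\widehat\zeta_t(y)$ and $g_j=\widehat V_j(y_j)-zv_j$. The definition of $\widehat\zeta_t$ gives $g_j\ge0$ and $g_1+g_2\ge\lambda\ge\Lambda$. Therefore
$$
\sum_j(\Lambda_j-g_j)_+\le\max\{\Lambda,\,2\Lambda-g_1-g_2\}\le\Lambda .
$$
As $zv_j-s_j\le\Lambda_j-g_j+\delta$, (A.1) yields
$$zA\le\ell(s)+\Lambda+2\delta\le\widehat V(y)+3\delta.$$
Dividing by $z\ge T/8$ proves the second inequality of (A.4).

For the first inequality, put $z'=z^*-\delta'$. By (A.3) and (2.3), $\widehat\zeta_t(y^*)\ge z'-r$. If $z'>T$, then $z'-r>T-\lambda\ge T/8$. So $y^*$ is admissible, and
$$
U\le\frac{T-r}{z'-r}\le\frac T{z'} .
$$
If $z'\le T$, then $Uz'\le T$ holds trivially. Multiplying $Uz'\le T$ by $A$ gives $U(T-\lambda)\le TA+3\delta+\delta'$, as required.

Consider now (2.4). For admissible $z$, the numerator is within $2\delta$ of $zA+\Lambda-\max_j\Lambda_j$. By (2.2) and (2.3),
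$$
0\le\Lambda-\max_j\Lambda_j\le(\lambda+\delta')/2 .
$$
The left inequality gives $A\le U+16\delta/T$. The value $z=(T-\lambda-\delta)/A$ is admissible, and the right inequality then gives $zU\le T-\lambda/2+\delta+\delta'/2$. Multiplying by $A$, we obtain
$$
U(T-\lambda)\le A(T-\lambda/2)+2\delta+\delta'/2 .
$$
Since $1-w=(T-\lambda)/(T-\lambda/2)$, (A.4) follows. ∎

### A.3. Proof of the upper bounds in Theorems 2.1 and 3.1

If $\kappa_n<1$, then $L_n\le\log n+\gamma^{-1}\log L_n$. Hence $T_n\in[1,\log n]$ for large $L_n$. Moreover,

$$
\sigma_{T_n}=\lambda e^{-\gamma\sqrt{L_n}},\qquad T_n^2\sigma_{T_n}=o(\kappa_n),\qquad \lambda/T_n\sim\kappa_n. \tag{A.5}
$$

For $\kappa_n\ge3/4$, both claimed risks are $1/4$ and there is nothing to prove. For $\kappa_n<3/4$ and large $L_n$, Lemma A.1(b) applies on $\{D_{T_n}\le1\}$, with $\delta=D_{T_n}$ and $\delta'=3M\sigma_{T_n}$. Outside this event the error is at most $1/2$. By Lemma 2.1, the risk is at most
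$$\tfrac12\min(w,\tfrac12)+CT_n\sigma_{T_n}.$$
The result follows from (A.5). ∎

### A.4. Proof of the lower bounds in Theorems 2.1 and 3.1

We construct two models whose observations have the same law except deep in the joint lower tail.

*Shock models.* Following Marshall and Olkin (1967), let $\xi_0,\xi_1,\xi_2$ be independent, possibly infinite lifetimes. Give $\xi_1$ and $\xi_2$ the hazard function $a(\cdot)$, and give $\xi_0$ the hazard function $c(\cdot)$. Put $E_j=\xi_j\wedge\xi_0$, and say that $-(E_1,E_2)$ has hazards $(a,c)$. We use three facts.

- Hazards add when independent vectors are combined by $\vee$.
- Integrable hazards describe a Poisson maximum, as in $(\mathcal P)$, with total mass $\int(2a+c)$.
- If $c/(a+c)=\theta$ is constant and $\int(a+c)=\infty$, the copula is that of Cuadras and Augé (1981), with $A(t)=1-\theta\min(t,1-t)$.

Let $P_\theta$ be the law with constant hazards $(1-\theta,\theta)$. Under $P_\theta$, the minimum $E_1\wedge E_2$ is exponential with rate $2-\theta$. Independently, a tie occurs with probability $\theta/(2-\theta)$. Given no tie, the index and residual lifetime of the survivor have a law free of $\theta$. The squared Hellinger distance therefore satisfies

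$$
\mathsf H^2(P_\theta,P_{\theta'})\le C(\theta'-\theta)^2/\theta,\qquad 0<\theta\le\theta'\le1/2. \tag{A.6}
$$

*Parameters.* Let $X$ be uniform. Put $T=L_n+\sqrt{L_n}$ and $\chi=1/L_n$. With the convention $\lambda/0=\infty$, set

$$
\iota=1,\quad \Delta=\min\Big\{1-\chi,\frac{(2-\chi)\lambda}{(2T-\lambda)_+}\Big\}\quad\text{for known margins},
$$
$$
\iota=\tfrac12,\quad \Delta=\min\Big\{1-\chi,\frac{\lambda}{(T-\lambda)_+}\Big\}\quad\text{for unknown margins}.
$$

Let $u=T/\{2\iota(1-\chi)+\chi+\Delta\}$. In both cases $u\ge T/3$ and $u\Delta\le2\iota u\Delta\le\lambda$. Finally, put

$$
\Delta(x)=\Big(\Delta-\frac{\|x-x_0\|^\eta}{2u}\Big)_+,\qquad c_0=\chi,\qquad c_1=\chi+\Delta(x),\qquad a_i=\iota(1-c_i),\qquad \theta_i=\frac{c_i}{a_i+c_i}.
$$

*The two models.* Given $X=x$, the hazards are as follows. Those of $W$ vanish after time $u$.

| | $Y^\circ$ on $[0,u]$ | $Y^\circ$ after $u$ | $W$ on $[0,u]$ |
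|---|---|---|---|
| Model 0 | $(a_0,c_0)$ | $(1-\theta_0,\theta_0)$ | $(0,\Delta(x))$ |
| Model 1 | $(a_1,c_1)$ | $(1-\theta_1,\theta_1)$ | $(\iota\Delta(x),0)$ |

In Model $i$, the clean copula is Cuadras–Augé with parameter $\theta_i$. The outlier mass is at most $\lambda$.

Between covariate values $x$ and $z$, $\log G$ changes by at most $2u|\Delta(x)-\Delta(z)|\le\|x-z\|^\eta$. The change in $A$ and the relative change in $s_j$ are at most $C|\Delta(x)-\Delta(z)|$. Since $u\to\infty$, both models belong to $\mathcal P(\lambda)$ for large $L_n$. If $\iota=1$, the clean marginal hazard is always 1, so both belong to $\mathcal P_0(\lambda)$.

*Indistinguishability.* In both models, $Y$ has hazards $(a_0,c_1)$ on $[0,u]$, and a single survivor has hazard 1 after $u$. The two conditional laws therefore coincide on $\{E_1\wedge E_2\le u\}$. The complementary event has probability
$$
\exp\{-u(2a_0+c_1)\}\le e^{-T+1/2}.
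$$
Conditionally on it, $Y+(u,u)$ has law $P_{\theta_i}$.

We claim that $\mathsf H^2(P_{\theta_0},P_{\theta_1})\le C\lambda^2$. This is trivial for $\lambda\ge1$. For $\lambda<1$ it follows from (A.6), because $\theta_0\asymp1/L_n$ and $0\le\theta_1-\theta_0\le C\lambda/T$.

The models differ only where $\Delta(x)>0$, a set of volume at most $C\lambda^{p/\eta}$. Hence the squared Hellinger distance between the laws of the two samples is at most
$$
Cn\lambda^{2+p/\eta}e^{-T}=Ce^{-\sqrt{L_n}}\to0 .
$$
Their total variation distance also tends to zero. By the triangle inequality, the two risks of any estimator add up to at least $(1-o(1))\omega$, where $\omega$ is the difference between the two values of $A_0(1/2)$.

*Separation.* For known margins,
$$
\omega=\frac\Delta2\sim\min\Big\{\frac{\kappa_n}{2-\kappa_n},\frac12\Big\}.
$$
For unknown margins, $A_0(1/2)=1/(1+c_i)$ in Model $i$. Hence
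$$
\omega=\frac{\Delta}{(1+\chi)(1+\chi+\Delta)}\sim\frac{\Delta}{1+\Delta}\sim\min\Big\{\kappa_n,\frac12\Big\}.
$$
The larger of the two risks is at least $(1-o(1))\omega/2$, which proves both lower bounds. ∎

### A.5. Proofs of Theorem 3.2 and Corollary 3.1

*Part* (i). Put $e_T=3(D_T\wedge1)$ and $b_T=T^2\sigma_T$. By Lemma A.1(a), $\|\widehat A_T-A_0\|_\infty\le\lambda/T+e_T$. After step $T$, the error is therefore at most $\lambda/T+e_T+b_T$.

At a later step $S$, the interval contains a point within $\lambda/S+(e_S-b_S)_+$ of $A$. The projected value lies between that point and the previous value. By induction,
$$
\|\widetilde A-A_0\|_\infty\le\lambda/T+e_T+b_T+\sum_{S>T}(e_S-b_S)_+ .
$$
Integrating the tail bound of Lemma 2.1 gives
$$\mathbb E(e_S-b_S)_+\le C\sigma_S\exp(S-S^2/C).$$
As $\sigma_S=n^{-\gamma}e^{\gamma S}$, these terms have sum at most $Cn^{-\gamma}\le C\sigma_T$. This proves the stated inequality.

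For $\lambda=0$, take $T=1$. For $L_n\to\infty$ and $\kappa_n<1$, take $T=\lfloor T_n\rfloor$ and use (A.5). The case $\kappa_n=1$ is trivial.

*Part* (ii). Use Section A.4 with $\iota=1/2$, but replace Model 1 by a model without outliers. Give it hazards $(a_0,c_1)$ on $[0,u]$ and $(1-\theta_2,\theta_2)$ afterwards, where $\theta_2=c_1/(a_0+c_1)$.

This model belongs to $\mathcal P(0)$ for large $L_n$, and the indistinguishability argument is unchanged. The separation from Model 0 is
$$
\frac1{1+\chi}-\frac{1+\Delta}{1+\chi+2\Delta}\sim\Delta\sim\kappa_n .
$$
The two risks thus add up to at least $(1-o(1))\kappa_n$, which proves (ii).

*Corollary 3.1.* Compare the clean models $P_{\theta(x)}$ with
$$\theta(x)=\tfrac14\qquad\text{and}\qquad\theta(x)=\tfrac14+(cn^{-\gamma}-\|x-x_0\|^\eta)_+.$$
By (A.6), the squared Hellinger distance between the samples is at most $Cc^{1/\gamma}$. A small constant $c$ gives $R_n(\mathcal P_0(0))\ge n^{-\gamma}/C$.

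Choose a sufficiently large constant $L_*$. If $L_n\ge L_*$, the claim follows from this bound, Theorem 2.1 and part (i). If $L_n<L_*$, then $\lambda\le Cn^{-\gamma}$, and part (i) with $T=1$ suffices. ∎

### A.6. Proof of Theorem 3.3

We may assume that $M\sigma_T(T+2)\le1$, since otherwise the bound is trivial. Work on the event $\{D_T\le1\}$.

For $y\in\mathcal Y$ we have $u+1\le s_j(y_j|x_0)\le T+1$. By $(\mathcal F)$, $s_j(y_j|x)\ge u$ throughout $B_T$. Assumption $(\mathcal G)$ then gives $|G(y|x)-G(y'|x)|\le2\psi(u)$ for $y,y'\in\mathcal Y$, and likewise for the margins of $G$.

Since $G\ge e^{-\lambda}$, the functions $\Lambda$ and $\Lambda_j$ vary by at most $2e^\lambda\psi(u)$ on $\mathcal Y$. The increments of $\widehat V$ and $\widehat V_j$ on $\mathcal Y$ therefore differ from those of $\ell(s)$ and $s_j$ by at most
$$
\delta:=2D_T+2e^\lambda\psi(u).
$$

Take $y,y'\in\mathcal Y$, and let $z\ge1$ be the denominator in the definition of $A^\sharp$. Then $s_j(y_j')\le s_j(y_j)+zv_j+\delta$. By subadditivity, the numerator is at most $zA+3\delta$. Hence $A^\sharp(t)\le A+3\delta$.

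Conversely, let $z_0=(u+\lambda+3)/\tau$. Choose $y,y'$ with $s(y)=z_0v$ and $s(y')=(z_0+1)v$. At both points $V\le T-1$ and $V_j\ge u+\lambda+3$, so both lie in $\mathcal Y$. If $\delta\le A$, their ratio is at least
$$\frac{A-\delta}{1+\delta/\tau}\ge A-\delta-\frac\delta\tau.$$

It follows that $|A^\sharp(t)-A|\le2\delta/\tau$, and this is trivial if $\delta>A$. Lemma 2.1 completes the proof. ∎

### A.7. Proof of Theorem 4.1

*Lower bounds.* Take the models of Section A.4 with $\iota=1/2$ and $p=0$, and divide all hazards by $m$. The maximum of $m$ independent copies then has the original law.

A single copy is free of outliers with probability at least $e^{-\lambda/m}\ge1-\pi$. Its law therefore has the form $(1-\pi)K+\pi Q$, where $K$ has a Cuadras–Augé copula. For $u_1\ge u_2$,
$$C_K(1-u_1,1-u_2)=(1-u_1)(1-u_2)^{1-\theta}.$$
Since $0\le1-(1-\theta)u_2-(1-u_2)^{1-\theta}\le u_2^2$, the left-hand side of (4.1) is at most $u_1u_2$. Thus (4.1) holds.

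The lower bound of Theorem 3.1 consequently applies to $\mathcal B(m,\pi)$ for every $m$. This proves the lower bound in (i) and the necessity in (ii).

*Upper bounds.* Let $\max(1,\lambda)\le T\le\log n$, with $T/m\to0$. Then $\pi\to0$. With $K_j$ the margins of $K$, define
$$
s_j=m(1-\pi)(1-K_j),\qquad\Lambda=\lambda(1-Q),\qquad V=\ell(s)+\Lambda .
$$
Conditions (2.2) and (2.3) hold with $\delta'=0$, and each $s_j$ eventually takes every value in $(0,T]$.

The distribution function of $Y$ is $P=(1-g/m)^m$, where $g=m(1-\pi)(1-K)+\Lambda$. In particular, $s_j\le g\le-\log P$. If $s_1,s_2\le T+1$, then $g\le3T+2$ and $0\le-\log P-g\le g^2/m$. Together with (4.1), this gives
$$
|-\log P-V|\le\delta_0:=CT(T/m)^\rho .
$$

Define $D$ as $D_T$, with $-\log P$ in place of $V$. The sampling part of Section A.1 gives $\mathbb E(D\wedge1)\le CT\sigma_T$.

Put $T'=T-\delta_0$, and suppose that $D\le1$. If $\widehat V(y)\le T'$ or $V(y)\le T'$, then $s_1$, $s_2$ and $-\log P$ are all at most $T+1$ at $y$. Hence (A.2) holds at depth $T'$ with $\delta=\delta_0+D$.

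For (i), we may assume that $\kappa_n<3/4$. Take $T=T_n$, so that $\delta_0/T=o(\kappa_n)$. Lemma A.1(b) at depth $T'$ and (A.5) give the upper bound.

For the sufficiency in (ii), choose $T$ with $\max(1,\lambda)=o(T)$ and $T=o(\min\{m,\log n\})$. Then apply Lemma A.1(a) at depth $T'$. ∎

### A.8. Proof of Theorem 5.1

For the lower bound, append $d-2$ independent clean coordinates to the models of Section A.4.

For the upper bound, we may assume that $\kappa_n<1$. At the true pair $(\ell,s)$, the criterion (5.1) is at most $\lambda+D_T$. The selected pair $(\ell',s')$ therefore satisfies
$$
\sup_y|\ell(s(y))\wedge T-\ell'(s'(y))\wedge T|\le kT,\qquad k:=(3\lambda+2D_T)/T .
$$
Let $R=\lceil\log_2d\rceil$. We show that the two Pickands functions differ by at most $C_1kR$, with $C_1$ absolute. The theorem then follows from Lemma 2.1 and (A.5). We may assume that $kR\le1/16$.

For $a>0$, choose $y_j$ with $s_j(y_j)=Ta$, and put $\phi_j(a)=s_j'(y_j)/T$. Put also $\phi_j(0)=0$. Let $\Phi$ apply these maps coordinatewise. Then

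$$
|\ell'(\Phi(q))-\ell(q)|\le k\quad\text{whenever }\ell(q)\le1/2. \tag{A.7}
$$

In particular, $|\phi_j(a)-a|\le k$ for $a\le1/2$.

Fix $q$ with $\ell(q)=1/2$. We pass from $\Phi(q)$ to $q$ through $R$ dyadic scales. Let $r_j$ be the least integer $r\ge0$ with $2^rq_j>1/8$, with $r_j=\infty$ if $q_j=0$. Define
$$
x_j^{(r)}=2^{-(r\wedge r_j)}\phi_j(2^{r\wedge r_j}q_j).
$$
Fix $r$, write $a=2^rq$, and let
$$J=\{j:x_j^{(r+1)}>(1+25k)x_j^{(r)}\}.$$
For $j\in J$ we have $r<r_j$, so $a_j\le1/8$. A subscript $J$ will mean that the coordinates outside $J$ are set to zero.

We claim that $\ell(a_J)<1/8$. Otherwise, adding coordinates one at a time produces $I\subset J$ with $1/8\le\ell(a_I)\le1/4$. By (A.7) and the definition of $J$,
$$
(1+25k)\{\ell(a_I)-k\}\le\tfrac12\ell'(\Phi(2a_I))\le\ell(a_I)+k/2 .
$$
This implies $25k/16\le3k/2$, a contradiction.

We may thus apply (A.7) to both $a_J$ and $2a_J$, which gives
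$$
\ell'(x_J^{(r+1)})-\ell'(x_J^{(r)})\le3k2^{-r-1}.
$$
The function $\ell'$ has a spectral representation $\ell'(x)=\int\max_j(w_jx_j)\,H(dw)$. It shows that raising the coordinates in $J$ increases $\ell'$ most when the other coordinates are zero. Those other coordinates grow by a factor of at most $1+25k$. Hence
$$
\ell'(x^{(r+1)})\le(1+25k)\,\ell'(x^{(r)})+3k2^{-r-1}.
$$
Starting from $\ell'(x^{(0)})\le1/2+k$, we obtain $\ell'(x^{(R)})\le(1+25k)^R(1/2+4k)$.

Finally,
$$x_j^{(R)}\ge q_j-k2^{-(R\wedge r_j)}\ge(1-8k)q_j-k2^{-R}.$$
Since $d2^{-R}\le1$, (A.1) gives
$$
(1-8k)\,\ell'(q)\le(1+25k)^R(1/2+4k)+k .
$$
Thus $\ell'(q)\le(1+C_1kR)\ell(q)$, and homogeneity extends this to all $q$. Exchanging the roles of the two pairs gives the reverse bound. ∎
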